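# The Exact Exponential Dependence of Perceptron Approximation on Input Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Worst-case errors are estimated for approximation, by networks with $n$ Heaviside perceptrons, of $d$-variable functions whose partial derivatives of order $d$ are integrable. Kainen, Kůrková, and Sanguineti obtained an upper bound of order $(0.657\ldots)^{d+o(d)}n^{-1/2}$. It is improved here to $L^{d+o(d)}n^{-1/2-1/(2d)}$, where $L=0.17218\ldots$ is the Hörmander–Bernhardsson constant divided by $\pi$. For the worst domain, a lower bound of the same form is proved simultaneously in $n$ and $d$, with no restriction on the weights. The base $L$ is also optimal on every sequence of convex domains. This locates the threshold for hyper-tractability and shows that subexponentially many units achieve any fixed relative accuracy.**

***Index Terms*—Hörmander–Bernhardsson constant, model complexity, perceptron networks, tractability, variation with respect to half-spaces.**

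## I. Introduction

When a computational model has many inputs, an error estimate is useful only if its dependence on their number $d$ is known. Kainen, Kůrková, and Sanguineti [1] studied estimates of the form $\xi(d)\kappa(n)$, where $n$ counts the computational units. They called a problem *tractable* when $\xi$ is polynomially bounded, and *hyper-tractable* when moreover $\xi(d)\to0$.

Their main estimate for perceptrons [1, Th. 7], which builds on [2], [3], concerns the ball of radius $r$ in an $\mathcal L^1$-Sobolev seminorm of odd order $d$. On a domain $\Omega$ of finite Lebesgue measure $\lambda(\Omega)$, the worst-case $\mathcal L^2$-error is at most

$$k_d\,\lambda(\Omega)^{1/2}\,r\,n^{-1/2},\qquad k_d=\frac{2^{1-d}\pi^{1-d/2}d^{d/2}}{\Gamma(d/2)}=\Big(\frac e{2\pi}\Big)^{d/2+o(d)}.\tag{1}$$

Much is known about the dependence on $n$ in a fixed dimension. Makovoz [4] obtained the rate $n^{-1/2-1/(2d)}$ for functions of bounded variation with respect to half-spaces, and Siegel and Xu [5] proved its sharpness on that class under a restriction on the weights. Mao, Siegel, and Xu [6] obtained rates for Sobolev classes with integrability index at least two, optimal up to logarithms. For rectified units, smaller indices are treated in [7], and critical Besov classes with bounded output weights in [8]. These works do not determine the dependence on $d$ in (1).

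We determine both factors at once. The exact exponential base is a constant from a univariate extremal problem of Hörmander and Bernhardsson [9], recently characterized in [10], [11]. That constant governs how large the *values* of a band-limited function can be. The key point is that it also governs the integral of the *modulus* of the Fourier transform. Consequently, up to a subexponential factor, the output weights needed on the Sobolev ball are no larger than the functions in that ball.

Section II states the main theorem. Section III contains the inequalities for Fourier transforms, which yield a bound on output weights in Section IV and the upper bound on errors in Section V. Lower bounds are proved in Section VI. Section VII draws the consequences for tractability, and Section VIII describes what remains open.

## II. Worst-Case Errors on Sobolev Balls

Let $\vartheta$ be the characteristic function of $[0,\infty)$ and

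$$H_d:=\{x\mapsto\vartheta(v\cdot x+b)\mid 0\ne v\in\mathbb R^d,\ b\in\mathbb R\}.$$

The set $\mathrm{span}_nH_d$ consists of all real linear combinations of $n$ elements of $H_d$, and $\mathrm{span}_0H_d:=\{0\}$. Let $A_r$ be the set of real functions $f\in\mathcal C^d(\mathbb R^d)$ that vanish at infinity and satisfy

$$\|f\|_{d,1,\infty}:=\max_{|\alpha|=d}\|D^\alpha f\|_1\le r.$$

In [1], decay conditions are also imposed on the derivatives. Our upper bound does not need them, and our lower bounds use only functions in $\mathcal C_c^\infty$. So all results also hold for the class in [1].

*Definition 1:* For $\Omega\subset\mathbb R^d$ with $0<\lambda(\Omega)<\infty$, let

$$E_n(\Omega):=\lambda(\Omega)^{-1/2}\sup_{f\in A_1}\ \inf_{g\in\mathrm{span}_nH_d}\|f-g\|_{\mathcal L^2(\Omega)}.$$

The worst-case error on $A_r$ equals $r\lambda(\Omega)^{1/2}E_n(\Omega)$, and (1) reads $E_n(\Omega)\le k_dn^{-1/2}$. The seminorm is invariant under translations and dilations, hence so is $E_n(\Omega)$.

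We write $\hat f(\omega):=\int f(x)e^{-i\omega\cdot x}dx$. Let $PW_\sigma$ be the space of continuous complex functions $\phi\in\mathcal L^1(\mathbb R)$ with $\hat\phi=0$ outside $[-\sigma,\sigma]$.

*Definition 2:* $L:=\sup\{|\phi(0)|\mid\phi\in PW_1,\ \|\phi\|_1=1\}$.

The supremum is attained by a real function, and $\pi L=0.54092882\ldots$ is the *Hörmander–Bernhardsson constant* [9]–[11]. Thus $L=0.17218\ldots$, and

$$\|\phi\|_\infty\le L\sigma\|\phi\|_1\qquad(\phi\in PW_\sigma).\tag{2}$$

Throughout, $C$ denotes positive absolute constants, which may differ between occurrences. They depend on none of $d$, $n$, $\Omega$.

***Theorem 1:*** Let $d\ge3$ be odd and let $n$ be a positive integer.

(i) For every $\Omega\subset\mathbb R^d$ of finite positive measure,
$$E_n(\Omega)\le\exp(Cd^{2/3}\log d)\,L^d\,n^{-1/2-1/(2d)}.$$

(ii) There is a finite union of balls $\Omega\subset\mathbb R^d$ such that
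$$E_n(\Omega)\ge d^{-C}L^d\,n^{-1/2-1/(2d)}.$$

(iii) For every convex body $\Omega\subset\mathbb R^d$,
$$E_n(\Omega)\ge d^{-C}L^d\,n^{-1}.$$

The proofs use some standard facts. By Bernstein's inequality, if $g\in\mathcal L^1(\mathbb R^k)$ and $\hat g=0$ outside $[-\sigma,\sigma]^k$, then

$$\|D^\alpha g\|_p\le\sigma^{|\alpha|}\|g\|_p\qquad(p=1,\infty).\tag{3}$$

For $u=\hat\rho$ with $\rho\in\mathcal L^1(\mathbb R)$, put $\|u\|_*:=\|\rho\|_1$. This norm is submultiplicative, and it is invariant under dilations and under multiplication by $e^{ict}$, $c\in\mathbb R$. It is always taken in the variable $t$. Bounding $(1+b^2)|\rho(b)|$ gives the first inequality below, and the second is the Carlson–Beurling inequality:

$$\|u\|_*\le\|u\|_1+\|u''\|_1,\qquad\|u\|_*\le(\|u\|_2\|u'\|_2)^{1/2}.\tag{4}$$

Finally, fix a nonnegative Schwartz function $W\in PW_1$ with integral one. In any dimension, put $W_\Lambda(z):=\prod_j\Lambda W(\Lambda z_j)$.

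## III. Sharp Bounds on Integrals of Fourier Transforms

In this section, (2) is strengthened without changing its constant, and then extended to many variables.

We use the Carathéodory–Fejér theorem (see, e.g., [12]): numbers $c_0,\dots,c_k$ are the first Taylor coefficients of an analytic function bounded by one in the unit disk if and only if the lower triangular Toeplitz matrix $(c_{i-j})_{0\le j\le i\le k}$ has operator norm at most one.

Conformal mapping is a classical tool in such moment problems [13]. The recent preprint [14] applies the Carathéodory–Fejér theorem to weighted $\mathcal L^1$ lower bounds for polynomials and to an extremal property of the Dirichlet kernel. Step 1 below is an argument of this kind, and no priority is claimed for the method. The passage between polynomials and $PW_\sigma$ follows Gorbachev; see [15].

***Theorem 2:*** For every $\phi\in PW_\sigma$,
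$$\frac1{2\pi}\|\hat\phi\|_1\le L\sigma\|\phi\|_1.$$

*Proof:* Let $T(x)=\sum_{|j|\le k}a_je^{ijx}$, and let $\|T\|$ be the mean of $|T|$ over a period. The function $T(x)\big(\sin(x/2)/(x/2)\big)^2$ belongs to $PW_{k+1}$. Its $\mathcal L^1$-norm is $2\pi\|T\|$, because the $2\pi$-translates of the second factor sum to one. By (2), $|T(0)|\le B\|T\|$ with $B:=2\pi L(k+1)$. We first show that

$$\sum_j|a_j|\le B\|T\|.\tag{5}$$

*Step 1: real $T$.* Apply the Hahn–Banach theorem to the functional $T\mapsto T(0)$. It gives a real periodic function $\psi$ with $|\psi|\le B$ whose Fourier coefficients satisfy $\psi_j=1$ for $|j|\le k$. In particular, $B\ge1$. The real part of $F(z):=1+2\sum_{j\ge1}\psi_jz^j$ is the Poisson integral of $\psi$, so $|\mathrm{Re}\,F|\le B$.

Fix $0<c<\pi/(4B)$. The tangent maps the strip $|\mathrm{Re}\,z|<\pi/4$ conformally onto the unit disk. Hence the Toeplitz matrix of the first $k+1$ coefficients of $\tan(cF)$ has norm at most one. These are also the first coefficients of $\tan(cP)$, where $P(z):=1+2z+\dots+2z^k$.

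Put $u_j:=a_j/|a_j|$, with $u_j:=1$ if $a_j=0$, and let $U(z):=u_0+2\sum_{j=1}^ku_jz^j$. The Maclaurin series of the tangent has nonnegative coefficients and radius of convergence $\pi/2>c$. So each Taylor coefficient of $\tan(cU)$ is bounded in modulus by the corresponding coefficient of $\tan(cP)$. By entrywise domination, the Toeplitz matrix of $\tan(cU)$ also has norm at most one.

Thus there is an analytic function $h=\tan(cU)+O(z^{k+1})$ with $|h|\le1$ in the disk. As $u_0=\pm1$, we have $|h(0)|=\tan c<1$, and so $|h|<1$. The function $G:=c^{-1}\arctan h$ satisfies $|\mathrm{Re}\,G|<\pi/(4c)$ and $G=U+O(z^{k+1})$. Since $a_{-j}=\overline{a_j}$, for $0<\rho<1$ we get

$$\sum_j\rho^{|j|}|a_j|=\frac1{2\pi}\int_0^{2\pi}T(x)\,\mathrm{Re}\,G(\rho e^{ix})\,dx\le\frac\pi{4c}\|T\|.$$

Letting $\rho\to1$ and $c\to\pi/(4B)$ gives (5).

*Step 2: complex $T$.* The $j$th coefficient of $\mathrm{Re}(e^{is}T)$ is $\frac12(e^{is}a_j+e^{-is}\overline{a_{-j}})$. With $s_j:=\frac12(\arg a_j+\arg a_{-j})$, its modulus is at least $\frac12(|a_j|+|a_{-j}|)\,|\cos(s+s_j)|$. Apply Step 1 and average over $s\in[0,2\pi]$. Both sides acquire the factor $2/\pi$, and (5) follows.

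*Step 3.* By dilation, assume $\sigma=1$. The periodization $T(x):=\sum_{l\in\mathbb Z}k\phi(k(x+2\pi l))$ has coefficients $\hat\phi(j/k)/(2\pi)$, and $2\pi\|T\|\le\|\phi\|_1$. By (5),

$$\frac1{2\pi k}\sum_j|\hat\phi(j/k)|\le L\,\frac{k+1}k\,\|\phi\|_1.$$

Let $k\to\infty$. ■

The next corollary replaces the restriction on frequencies with a bound on one derivative.

***Corollary 1:*** For every integer $m\ge2$ and every complex Schwartz function $\phi$ on $\mathbb R$,
$$\frac1{2\pi}\|\hat\phi\|_1\le L_m\|\phi\|_1^{1-1/m}\|\phi^{(m)}\|_1^{1/m},\qquad L_m:=L\,(e^5m)^{1/m}.$$

*Proof:* By homogeneity and dilation, assume $\|\phi\|_1=1$ and $\|\phi^{(m)}\|_1=1/m$. Put $\eta(t):=\min\{1,m(|t|-1)_+\}$ and $u(t):=\eta(t)t^{-m}$. Then $u=0$ on $[-1,1]$, $|u|\le|t|^{-m}$, and $|u'|\le2m|t|^{-m}$. So $\|u\|_1\le2$ and, by (4), $\|u\|_*\le2$.

Define $\phi_1$ by $\hat\phi_1=\eta\hat\phi=i^{-m}u\,\widehat{\phi^{(m)}}$. Both $\|\phi_1\|_1$ and $\|\hat\phi_1\|_1$ are at most $2/m$, and $\phi-\phi_1\in PW_{1+1/m}$. As $1/\pi<2L$, Theorem 2 gives

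$$\frac1{2\pi}\|\hat\phi\|_1\le L\Big(1+\frac1m\Big)\Big(1+\frac2m\Big)+\frac1{\pi m}\le Le^{5/m}.\qquad■$$

On average, Corollary 1 uses one derivative. When it is applied to each of $N$ variables, the total number of derivatives concentrates near $N$.

***Lemma 1:*** Let $N\ge2$, and let $(G_\tau)$ be a measurable family of Schwartz functions on $\mathbb R^N$, indexed by a $\sigma$-finite measure space. Suppose that
$$\int\|D^\alpha G_\tau\|_1\,d\tau\le B\,5^{N-|\alpha|}\qquad(|\alpha|\le N).$$
Then
$$(2\pi)^{-N}\int\!\!\int_{[-3,3]^N}|\hat G_\tau(\zeta)|\,d\zeta\,d\tau\le B\,L^N\exp(CN^{2/3}\log N).$$

*Proof:* Since $|\hat W(t)-1|\le C|t|$, there is $\Lambda$ with $5\le\Lambda\le CN$ such that $|\hat W_\Lambda|\ge(1-\frac1{2N})^N\ge\frac12$ on $[-3,3]^N$. Let $\mathcal F_k$ be the Fourier transform in the first $k$ variables, and put

$$Q_k(\alpha):=(2\pi)^{-k}\int\|\mathcal F_kD^\alpha(G_\tau*W_\Lambda)\|_1\,d\tau.$$

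The quantity to be estimated is at most $2Q_N(0)$. Placing any derivatives in excess of $N$ on $W_\Lambda$ and using (3), we obtain

$$Q_0(\alpha)\le B\Lambda^{|\,|\alpha|-N|}\quad\text{for all }\alpha.$$

Corollary 1 in the $k$th variable, followed by Hölder's inequality in $\tau$ and the other variables, gives

$$Q_k(\alpha)\le L_m\,Q_{k-1}(\alpha)^{1-1/m}\,Q_{k-1}(\alpha+m\mathbf e_k)^{1/m},$$

where $\mathbf e_k$ is the $k$th unit multi-index. Iteration yields

$$Q_N(0)\le BL_m^N\Lambda^{\mathbb E|mX-N|},$$

where $X$ is binomial with parameters $N$ and $1/m$. The variable $mX$ has mean $N$ and variance at most $mN$, so $\mathbb E|mX-N|\le\sqrt{mN}$. Take $m=\lceil N^{1/3}\rceil$. ■

## IV. Variation With Respect to Half-Spaces

To estimate output weights, we apply Lemma 1 to dyadic frequency bands. The contributions of the bands must be summable, and four of the $d$ variables are set aside for this purpose.

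Let $\Sigma:=\{\pm2^j\mid j\in\mathbb Z\}$. Fix $\chi\in\mathcal C_c^\infty((1/2,2))$ with $\sum_{\sigma\in\Sigma}\chi(t/\sigma)=1$ for $t\ne0$. We use Gustin's boxing inequality [16]: a bounded open subset of $\mathbb R^4$ with smooth boundary of area $S$ can be covered by balls whose radii satisfy $\sum_i\rho_i^3\le CS$.

***Lemma 2:*** For every real $h\in\mathcal C_c^\infty(\mathbb R^4)$,
$$\Phi(h):=\sum_{\sigma\in\Sigma}|\sigma|\int_{[-1,1]^3}\|\chi(t)\hat h(\sigma t,\sigma tp)\|_*\,dp\le C\|\nabla h\|_1.$$

*Proof:* The functional $\Phi$ is translation invariant and countably subadditive on $\mathcal L^1$. First let $g$ be measurable, with $|g|\le1$ and support in the ball of radius $\rho$ about the origin. Put $u_p(t):=\chi(t)\hat g(\sigma t,\sigma tp)$ and $s:=|\sigma|\rho$.

If $s\le1$, then $|u_p|+|u_p'|\le C\rho^4$. By (4), the term of $\Phi(g)$ with index $\sigma$ is at most $C\rho^3s$.

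If $s>1$, substitute $\omega=(\sigma t,\sigma tp)$, with Jacobian $\sigma^4t^3$. Plancherel's theorem gives

$$\int\|u_p\|_2^2\,dp\le C\sigma^{-4}\rho^4,\qquad\int\|u_p'\|_2^2\,dp\le Cs^2\sigma^{-4}\rho^4.$$

By (4) and Hölder's inequality, the term is at most $C\rho^3s^{-1/2}$. Summing over $\sigma$ gives $\Phi(g)\le C\rho^3$.

By the coarea formula and Sard's theorem, there are regular values $s_l\in(2^{l-1},2^l)$ of $|h|$, $l\in\mathbb Z$, with $\sum_l2^l\,\mathrm{area}\{|h|=s_l\}\le C\|\nabla h\|_1$. So the sets $\{|h|>2^l\}$ can be covered by balls with radii satisfying $\sum_{l,i}2^l\rho_{l,i}^3\le C\|\nabla h\|_1$. Partition each set $\{2^l<|h|\le2^{l+1}\}$ among its covering balls. This writes $h$ as a sum of functions bounded by $2^{l+1}$ and supported in balls of radii $\rho_{l,i}$. Apply the first part to each of them. ■

The next theorem uses the Radon-type representation of [3], [2], with directions parameterized by the faces of a cube. We write $x^{(j)}$ for $x$ with its $j$th coordinate removed.

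***Theorem 3:*** Let $d\ge3$ be odd. Every real $f\in\mathcal C_c^\infty(\mathbb R^d)$ has a representation

$$f(x)=\sum_{j=1}^d\int_{[-1,1]^{d-1}}\int_{\mathbb R}w_j(v,b)\,\vartheta(x_j+v\cdot x^{(j)}-b)\,db\,dv\tag{6}$$

with real output weights satisfying

$$\sum_{j=1}^d\|w_j\|_1\le\exp(Cd^{2/3}\log d)\,L^d\,\|f\|_{d,1,\infty}.$$

*Proof:* Assume $\|f\|_{d,1,\infty}\le1$.

*Step 1: representation.* Split the Fourier inversion integral according to which $|\omega_j|$ is largest. By symmetry, consider $j=1$ and substitute $\omega=(t,tv)$. This part of the integral becomes

$$(2\pi)^{1-d}\int_{[-1,1]^{d-1}}\rho_v(x_1+v\cdot x^{(1)})\,dv,\qquad\hat\rho_v(t):=t^{d-1}\hat f(t,tv).$$

Each $\rho_v$ is a real Schwartz function. Hence (6) holds with $w_1(v,b):=(2\pi)^{1-d}\rho_v'(b)$, and

$$\|w_1\|_1=(2\pi)^{1-d}\int_{[-1,1]^{d-1}}\|t^d\hat f(t,tv)\|_*\,dv.\tag{7}$$

By Fubini's theorem, the integrand is at most $\|\partial_1^df\|_1$. Therefore

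$$\sum_j\|w_j\|_1\le d\,\pi^{1-d}.\tag{8}$$

This settles $d=3,5$. From now on, $d\ge7$ and $N:=d-4$.

*Step 2: frequency bands.* Write $x=(y,z)\in\mathbb R^4\times\mathbb R^N$ and $v=(p,q)\in[-1,1]^3\times[-1,1]^N$. Let $\tau=(\sigma,p)$, and let $d\tau$ be the product of counting measure on $\Sigma$ and Lebesgue measure on $[-1,1]^3$. Define Schwartz functions $g_\tau$ of $(b,z)\in\mathbb R^{1+N}$ by

$$\hat g_\tau(t,\zeta):=\chi(t)\,\sigma^d\hat f(\sigma t,\sigma tp,\sigma\zeta).$$

Inserting the partition of unity in (7) and dilating $t$ gives

$$\|w_1\|_1\le(2\pi)^{-N}\int\!\!\int_{[-1,1]^N}\|t^d\hat g_\tau(t,tq)\|_*\,dq\,d\tau.\tag{9}$$

For $|\alpha|\le N$, put $l:=d-1-|\alpha|$, $h:=\partial_1^lD_z^\alpha f$, and $h_z:=h(\cdot,z)$. Then

$$(i\zeta)^\alpha\hat g_\tau(t,\zeta)=(it)^{-l}\chi(t)\,\sigma\,\hat h(\sigma t,\sigma tp,\sigma\zeta).$$

Inverting the transform in $\zeta$ and rescaling $z$, we find

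$$\|D_z^\alpha g_\tau\|_1=|\sigma|\int_{\mathbb R^N}\|t^{-l}\chi(t)\widehat{h_z}(\sigma t,\sigma tp)\|_*\,dz.$$

Fix $\tilde\chi\in\mathcal C_c^\infty((1/4,4))$ equal to one on $[1/2,2]$. By (4), $\|t^{-l}\tilde\chi(t)\|_*\le C5^l$. Submultiplicativity and Lemma 2 give

$$\int\|D_z^\alpha g_\tau\|_1\,d\tau\le C5^l\|\nabla_yh\|_1\le C\,5^{N-|\alpha|},\tag{10}$$

because $\nabla_yh$ consists of four derivatives of $f$ of order $d$.

*Step 3: localization.* For $s=(b,z)$ and $a\in\mathbb R^{1+N}$, put $g_{\tau,a}(s):=g_\tau(s+a)W_{1/d}(s)$. Then $g_\tau(s)=\int g_{\tau,a}(s-a)\,da$. On the line $(t,tq)$, a translation contributes only a factor $e^{ict}$. So

$$\|t^d\hat g_\tau(t,tq)\|_*\le\int\|t^d\hat g_{\tau,a}(t,tq)\|_*\,da.$$

The transform $\hat g_{\tau,a}(t,\zeta)$ vanishes unless $1/4\le t\le3$. As $|q_j|\le1$, the first inequality in (4) gives

$$\|t^d\hat g_{\tau,a}(t,tq)\|_*\le Cd^2\sum_{|\beta|\le2}\int_{1/4}^3t^N\big|\widehat{s^\beta g_{\tau,a}}(t,tq)\big|\,dt.$$

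Insert this in (9) and substitute $\zeta=tq$:

$$\|w_1\|_1\le Cd^2\sum_{|\beta|\le2}\int_{1/4}^3\Big[(2\pi)^{-N}\iint\!\!\int_{[-3,3]^N}\big|\widehat{s^\beta g_{\tau,a}}(t,\zeta)\big|\,d\zeta\,da\,d\tau\Big]dt.\tag{11}$$

Fix $t$ and $\beta$, and let $G_{\tau,a}(z):=\int s^\beta g_{\tau,a}(b,z)e^{-itb}\,db$. The function $s^\beta W_{1/d}$ has $\mathcal L^1$-norm at most $Cd^2$, and its transform is supported in $[-1/d,1/d]^{1+N}$. By Leibniz's rule, (3), and (10), for $|\alpha|\le N$,

$$\iint\|D^\alpha G_{\tau,a}\|_1\,da\,d\tau\le C\sum_{\gamma\le\alpha}\binom\alpha\gamma5^{N-|\alpha|+|\gamma|}d^{2-|\gamma|}=Cd^2\,5^{N-|\alpha|}\Big(1+\frac5d\Big)^{|\alpha|}.$$

The last factor is at most $e^5$, so Lemma 1 applies with $B=Cd^2$. Each bracket in (11) is therefore at most $Cd^2L^N\exp(CN^{2/3}\log N)$. Sum over the at most $d^2$ indices $\beta$, and then over $j$. ■

## V. Upper Bounds for Perceptron Networks

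We discretize (6) by the stratified sampling of Makovoz [4]. Two known results keep the constant independent of $d$.

- If $V$ is a $d$-dimensional space of real functions and $g_0$ is a fixed function, the sets $\{g_0+g\ge0\}$, $g\in V$, form a class of VC-dimension at most $d$ [17].
- For such a class, any probability measure $\mu$, and $0<\varepsilon\le1$, every $\varepsilon$-separated subfamily in $\mathcal L^1(\mu)$ has at most $e(d+1)(2e/\varepsilon)^d$ members [18].

*Proof of Theorem 1(i):* First we reduce to $f\in\mathcal C_c^\infty$. Multiply $f\in A_1$ by a fixed smooth cutoff, dilated so that it equals one for $|x|\le R$ and zero for $|x|\ge2R$. Apply the interpolation inequality for intermediate derivatives [19, Th. 5.2] on the rescaled annulus. It shows that the extra Leibniz terms of order $d$ have $\mathcal L^1$-norms bounded by a $d$-dependent multiple of

$$\max_{|\alpha|=d}\int_{|x|>R}|D^\alpha f|+\sup_{|x|>R}|f|.$$

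This tends to zero as $R\to\infty$. After mollification and normalization, $f$ is a uniform limit of functions in $A_1\cap\mathcal C_c^\infty$.

Now let $f$ satisfy (6), put $M:=\sum_j\|w_j\|_1$, and let $\mu$ be normalized Lebesgue measure on $\Omega$. Then $f=M\,\mathbb E(\pm h)$ for a random signed unit $\pm h$. For each $j$, the units in (6) form a class of VC-dimension at most $d$. Hence the set of all these units has an $\varepsilon$-net in $\mathcal L^1(\mu)$, consisting of units, of size at most $(C_0/\varepsilon)^d$. Here $C_0\ge1$ is absolute.

Let $k:=\lfloor n/2\rfloor$. If $k\ge C_0^d$, take $\varepsilon:=C_0k^{-1/d}$, and let $h'$ be the first nearest element of the net to $h$. Then

$$f=M\,\mathbb E(\pm h')+M\,\mathbb E\big(\pm(h-h')\big),\qquad\|h-h'\|^2_{\mathcal L^2(\mu)}\le\varepsilon.$$

Replace the second expectation with the average of $k$ independent copies. The result uses at most $k$ units from the net and $k$ further units. Its expected squared error is at most $M^2\varepsilon/k\le CM^2n^{-1-1/d}$.

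If $k<C_0^d$, then $n^{1/d}\le C$. Averaging $n$ copies of $\pm Mh$ gives expected squared error at most $M^2/n\le CM^2n^{-1-1/d}$. In both cases, Theorem 3 completes the proof. ■

## VI. Lower Bounds for Perceptron Networks

All lower bounds come from one function. Fix a Gevrey cutoff $\eta:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$, with $|\eta^{(j)}|\le(C_1j^2)^j$ for $j\ge1$. The usual construction from $e^{-1/t}$ has this property. Put $R:=C_1d^3$.

***Lemma 3:*** There is a real $\Psi\in\mathcal C_c^\infty(\mathbb R^d)$, supported in $[-R,R]^d$, with $|\Psi|\le\Psi(0)=1$ and
$$\|D^\alpha\Psi\|_\infty\le3,\qquad\|D^\alpha\Psi\|_1\le3L^{-d}\qquad(|\alpha|\le d).$$
In particular, all translates and dilates of $L^d\Psi/3$ belong to $A_1$.

*Proof:* Take a real $\varphi\in PW_1$ with $\varphi(0)=1$ and $\|\varphi\|_1=1/L$. By (2), $|\varphi|\le1$. Put $\phi(t):=\varphi(t)\eta(t/R)$. For $j\le d$, the $j$th derivative of $\eta(\cdot/R)$ is bounded by $d^{-j}$. By (3) and Leibniz's rule, $\|\phi^{(j)}\|_p\le(1+1/d)^j\|\varphi\|_p$ for $p=1,\infty$. Take $\Psi(x):=\prod_j\phi(x_j)$. ■

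To prove (ii), we pass to homogeneous coordinates. Let $z=(z_0,z')$ be a standard Gaussian vector in $\mathbb R^{d+1}$, and let $\|\cdot\|$ now denote the corresponding $\mathcal L^2$-norm. Let $\Pi_l$ be the orthogonal projection onto the span of the Hermite polynomials of degree $l$, and put $\Pi_{>K}:=\sum_{l>K}\Pi_l$. For the Hermite identities used below, see [20, Ch. 11].

The next lemma shows that a small network with a nonzero linear part must also have components of high degree. Its rank–trace inequality is a form of Vybíral's variant of the Schur product theorem [21], which was applied to quadrature in [22].

***Lemma 4:*** There is an absolute constant $c_0\in(0,1]$ such that, for every $K\ge1$ and every $G(z)=\sum_{i=0}^nu_i\,\mathrm{sgn}(a_i\cdot z)$ with real $u_i$ and unit vectors $a_i$,
$$\|\Pi_{>K}G\|\ge c_0K^{-1/4}n^{-1/2}\|\Pi_1G\|.$$

*Proof:* Write $\arcsin t=\sum_{k\ge0}b_kt^{2k+1}$. Then $b_0=1$ and $b_k\ge C^{-1}(k+1)^{-3/2}$. The correlation of $\mathrm{sgn}(a\cdot z)$ and $\mathrm{sgn}(a'\cdot z)$ is $\frac2\pi\arcsin(a\cdot a')$, and the term of degree $l$ in this series is the contribution of $\Pi_l$. Hence

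$$\|\Pi_{2k+1}G\|^2=\frac2\pi b_kS_k,\qquad S_k:=\sum_{i,j}u_iu_j(a_i\cdot a_j)^{2k+1}.$$

For $0\le l\le d$, the symmetric matrix $M_l:=\sum_iu_ia_{il}\,a_i^{\otimes k}(a_i^{\otimes k})^{\mathsf T}$ has rank at most $n+1$. Therefore

$$S_0=\sum_l(\mathrm{tr}\,M_l)^2\le(n+1)\sum_l\mathrm{tr}\,M_l^2=(n+1)S_k.$$

Thus $\|\Pi_{2k+1}G\|^2\ge b_k\|\Pi_1G\|^2/(n+1)$. Sum over $2k+1>K$. ■

In the target function, the components of high degree are much smaller.

***Lemma 5:*** Let $d\ge3$, $f(x):=\Psi(x/(6d))$, and $F(z):=\mathrm{sgn}(z_0)f(z'/z_0)$. Then $\|\Pi_1F\|\ge1/3$, and
$$\|\Pi_{>K}F\|\le d^{Cd}K^{-(d+1)/4}\qquad(K\ge2d).$$

*Proof:* By Lemma 3, $f(x)\ge1-\frac1{2d}\sum_j|x_j|$. So

$$\|\Pi_1F\|\ge\mathbb E(z_0F)\ge\tfrac12\mathbb E|z_0|>\tfrac13.$$

Set $F=0$ on $z_0=0$. Then $F$ is smooth away from the origin, and $|z|\le d^C|z_0|$ on its support. Write $x=z'/z_0$. By induction, for $|\alpha|\le d$ the derivative $D^\alpha F$ is a sum of at most $(3d)^{|\alpha|}$ terms $\pm z_0^{-|\alpha|}x^\beta D^\gamma f(x)$ with $|\beta|,|\gamma|\le|\alpha|$. Hence $|D^\alpha F(z)|\le d^{Cd}|z|^{-|\alpha|}$.

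Put $F_\rho(z):=F(z)\big(1-\prod_{j=0}^d\eta(z_j/\rho)\big)$. Then $\|F-F_\rho\|^2\le\rho^{d+1}$, and $F_\rho$ vanishes for $|z|\le\rho/2$. The derivatives of the cutoff are supported in $|z|\le\rho\sqrt{d+1}$. So Leibniz's rule gives $|D^\alpha F_\rho(z)|\le d^{Cd}|z|^{-d}$ for $|\alpha|=d$. Consequently,

$$\sum_ll(l-1)\cdots(l-d+1)\|\Pi_lF_\rho\|^2=\sum_{i_1,\dots,i_d}\|\partial_{i_1}\cdots\partial_{i_d}F_\rho\|^2\le d^{Cd}\int_{|z|>\rho/2}|z|^{-2d}dz\le d^{Cd}\rho^{1-d}.$$

For $l>K\ge2d$, the coefficient on the left is at least $(K/2)^d$. Thus

$$\|\Pi_{>K}F\|^2\le2\rho^{d+1}+d^{Cd}K^{-d}\rho^{1-d}.$$

Take $\rho=K^{-1/2}$. ■

*Proof of Theorem 1(ii):* Let $f,F$ be as in Lemma 5, and let $\mu$ be the distribution of $z'/z_0$. Consider any function

$$g(x)=\sum_{i=1}^nu_i\,\vartheta(a_i\cdot(1,x)),\qquad a_i\in\mathbb R^{d+1},\ |a_i|=1.\tag{12}$$

Almost everywhere, $G(z):=\mathrm{sgn}(z_0)g(z'/z_0)$ equals $\frac12\sum_iu_i(\mathrm{sgn}\,z_0+\mathrm{sgn}(a_i\cdot z))$. Put $\Delta:=\|f-g\|_{\mathcal L^2(\mu)}=\|F-G\|$ and $\varepsilon:=c_0K^{-1/4}n^{-1/2}\le1$. Lemmas 4 and 5 give

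$$\Delta+\|\Pi_{>K}F\|\ge\|\Pi_{>K}G\|\ge\varepsilon\,(1/3-\Delta).$$

Choose $K=d^{C_2}n^{2/d}$, with $C_2$ a sufficiently large absolute constant. Then $\|\Pi_{>K}F\|\le\varepsilon/6$, and so

$$\|f-g\|_{\mathcal L^2(\mu)}\ge\varepsilon/12\ge d^{-C}n^{-1/2-1/(2d)}.\tag{13}$$

It remains to replace $\mu$ with normalized Lebesgue measure on a set. Approximate $\mu$ weakly by finitely supported probability measures, and replace their atoms with small disjoint balls of proportional volumes. This gives sets $\Omega_k$ whose normalized measures $\mu_k$ converge weakly to $\mu$.

Suppose that for every $k$ some $g_k$ of the form (12) satisfies $\|f-g_k\|_{\mathcal L^2(\mu_k)}\le\varepsilon/24$. Along a subsequence, its unit vectors converge to limits $a_1,\dots,a_n$. Let $\tilde g_k$ have the output weights of $g_k$ and these limiting vectors. Put

$$U:=\{x\mid a_i\cdot(1,x)\ne0\text{ for all }i\}.$$

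Then $\mu(U)=1$, and on each compact subset of $U$ we have $g_k=\tilde g_k$ for large $k$.

The function $\tilde g_k$ is constant on each of the finitely many components of $U$. Every component contains a closed ball whose $\mu_k$-measure is eventually bounded away from zero, so these constants are bounded. Along a further subsequence, $\tilde g_k$ converges uniformly on $U$. Its limit is the restriction of some $g$ of the form (12), since finite-dimensional spaces are closed.

For every continuous $\psi:\mathbb R^d\to[0,1]$ with compact support in $U$,

$$\int\psi|f-g|^2d\mu=\lim_k\int\psi|f-g_k|^2d\mu_k\le(\varepsilon/24)^2.$$

Letting $\psi$ increase to one on $U$ contradicts (13). So for some $k$, the $\mathcal L^2(\mu_k)$-distance from $f$ to $\mathrm{span}_nH_d$ is at least $\varepsilon/24$. As $L^df/3\in A_1$, (ii) follows. ■

*Proof of Theorem 1(iii):* Let the unit vector $\nu$ be parallel to a diameter of $\Omega$. Since $\Psi(0)=1$ and $\Psi(-R\sqrt d\,\nu)=0$, there is $x_0$ with $\partial_\nu\Psi(x_0)\ge s:=(R\sqrt d)^{-1}$. The Hessian of $\Psi$ has operator norm at most $3d$. Hence $\partial_\nu\Psi\ge s/2$ within distance $D:=s/(6d)$ of $x_0$. After translation and dilation, $\Omega$ contains $x_0$ and has diameter $D$.

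A chord parallel to $\nu$ splits, up to finitely many points, into at most $n+1$ intervals on which a given $g\in\mathrm{span}_nH_d$ is constant. An interval of length $t$ contributes at least $s^2t^3/48$ to $\int|\Psi-g|^2$. So a chord of length $\ell$ contributes at least $s^2\ell^3/(48(n+1)^2)$.

On the projection of $\Omega$ onto $\nu^\perp$, the chord length $\ell$ is concave with maximum $D$. Comparison with a cone shows that its mean is at least $D/d$. By Jensen's inequality, $\int\ell^3\ge(D/d)^2\int\ell=(D/d)^2\lambda(\Omega)$. Therefore

$$E_n(\Omega)\ge\frac{L^d}3\cdot\frac{sD}{\sqrt{48}\,d\,(n+1)}\ge d^{-C}L^dn^{-1}.\qquad■$$

## VII. Tractability of Approximation

Theorem 1 determines the critical growth rate of the radius and the domain. In this section, $d$ runs through the odd integers $d\ge3$.

***Corollary 2:*** Let $\Omega_d\subset\mathbb R^d$ be convex bodies.

(i) The least constant that can replace $k_d$ in (1) on $\Omega_d$ satisfies
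$$\lim_{d\to\infty}\Big(\sup_{n\ge1}\sqrt n\,E_n(\Omega_d)\Big)^{1/d}=L.$$

(ii) Suppose $(r_d\lambda(\Omega_d)^{1/2})^{1/d}\to a$. If $a<1/L=5.807\ldots$, approximation of $A_{r_d}$ in $\mathcal L^2(\Omega_d)$ is hyper-tractable. If $a>1/L$, every fixed accuracy requires exponentially many units.

*Proof:* Both statements follow from Theorem 1(i) and (iii). ■

By comparison, (1) guarantees hyper-tractability for $a<(2\pi/e)^{1/2}=1.520\ldots$.

As observed in [1, Sec. VII], a small error may only reflect that the target functions are close to zero. This effect is removed by comparing $E_n(\Omega)$ with the error $E_0(\Omega)$ of the zero network.

***Corollary 3:*** For every $\Omega$ of finite positive measure and every $\varepsilon\in(0,1)$, one has $E_n(\Omega)\le\varepsilon E_0(\Omega)$ whenever
$$n\ge\exp(Cd^{2/3}\log d)\,\varepsilon^{-2d/(d+1)}.$$

*Proof:* The functions $L^d\Psi(x/s)/3$ belong to $A_1$ and converge boundedly to $L^d/3$ as $s\to\infty$. So $E_0(\Omega)\ge L^d/3$. Apply Theorem 1(i). ■

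In the terminology of [23], with cost measured by the number of units, the problem is weakly tractable under the normalized error criterion. This does not follow from (1). By Theorem 3 and the preceding proof, $E_0(\Omega)=L^{d+o(d)}$, so (1) improves on the zero network only when $n$ exceeds $(14.59\ldots)^{d+o(d)}$. An upper bound with any base larger than $L$ would likewise require exponentially many units.

Table I collects the estimates.

**TABLE I. Bounds on $E_n(\Omega)$**

| bound | domain | factor in $d$ | factor in $n$ |
|---|---|---|---|
| upper, [1, Th. 7] | arbitrary | $(0.657\ldots)^{d+o(d)}$ | $n^{-1/2}$ |
| upper, Theorem 1(i) | arbitrary | $\exp(Cd^{2/3}\log d)\,L^d$ | $n^{-1/2-1/(2d)}$ |
| lower, Theorem 1(ii) | a union of balls | $d^{-C}L^d$ | $n^{-1/2-1/(2d)}$ |
| lower, Theorem 1(iii) | any convex body | $d^{-C}L^d$ | $n^{-1}$ |

## VIII. Remarks

Theorem 1(i) also holds for every bounded sigmoidal activation function, because Heaviside units are $\mathcal L^2(\Omega)$-limits of such perceptrons. The lower bounds are proved only for Heaviside units.

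The absolute constants have not been evaluated. For small $d$, (8) and plain sampling give the explicit bound $E_n(\Omega)\le d\pi^{1-d}n^{-1/2}$. This already improves (1) for every odd $d\ge3$, since $d\pi^{1-d}/k_d$ is the ratio of the volume of a cube to that of its circumscribed ball.

Two questions remain. First, we do not know whether the factor $\exp(Cd^{2/3}\log d)$ can be replaced by a polynomial. The only superpolynomial loss occurs in Lemma 1. Second, the domain in Theorem 1(ii) may depend on $n$. Thus the exponent $1/2+1/(2d)$ is optimal among estimates which, like (1), hold for all domains, but the exact joint order on a fixed cube or ball is not determined here.
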